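# Accelerated Stochastic Step Search without Moment Bounds or Function Values: $O(1/\sqrt\epsilon)$ Oracle Calls with Nearly Exponential Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

We develop an accelerated step search method for minimizing the sum of a smooth convex function and a convex function with an available proximal map. Each gradient estimate must meet a requested tolerance with a known probability $p>1/2$. Otherwise it may be arbitrary, and no function values are used. For every fixed $\theta\in[1/2,1)$, the method reaches accuracy $\epsilon$ with probability $1-\eta$ within $O\big(\epsilon^{-1/2}+\log^{1/\theta}(1/\eta)\big)$ oracle calls. The expected number of calls is $O(\epsilon^{-1/2})$. Neither the smoothness constant nor the distance to a solution has to be known, and the tolerance at the $t$-th call is no finer than order $t^{-2}/\mathrm{polylog}(t)$. Tran, Nguyen and Scheinberg [23] obtained the expected bound for smooth problems under decaying moment bounds on both gradient and function errors. We remove those conditions and add a tail bound whose exponent is arbitrarily close to the best possible.

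## 1. Introduction

We study the problem $\min_{x\in\mathbb R^d}F(x)=f(x)+h(x)$ when $f$ can be accessed only through unreliable estimates of its gradient. The following conditions hold throughout.

**Assumption 1** *The function $f:\mathbb R^d\to\mathbb R$ is convex with $L$-Lipschitz gradient. The function $h$ is proper, closed and convex, and its proximal maps can be computed exactly. The minimum $F_*$ of $F$ is attained at a point $x^*$.*

Step search methods adjust their step size by testing trial points. Without acceleration, they need gradient estimates that are accurate only with a fixed probability [4, 18]. Their complexity can have exponential tails [9], and the inaccurate estimates may be arbitrary [21]. The reason is that a decrease test on function values limits the harm done by a bad gradient.

Accelerated methods [3, 16] are harder to protect, because an accepted error stays in the momentum. Tran, Nguyen and Scheinberg [23] analyzed a stochastic version of full backtracking FISTA [20] for $h=0$ and proved an expected complexity of order $(2p-1)^{-2}\epsilon^{-1/2}$. They require relative accuracy with probability $p>1/2$, and they also require moment bounds. For step sizes of constant order, the root mean square gradient error must decay like $k^{-2-\beta/2}$ and the mean function error like $k^{-3-\beta'}$, with $\beta,\beta'>0$.

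Their later paper [17] treats composite problems with exact function values and keeps the gradient moment bound. Zhang, Liao, Han and Guo [26] prove high-probability bounds for an accelerated search that uses function estimates, under finite moments or bounded corruption. For general convex objectives they assume a bounded auxiliary trajectory. Fixed relative accuracy of the gradient alone does not preserve the accelerated rate, as shown for linear-span methods on strongly convex problems in [24].

The standard remedy for arbitrary errors is to repeat each query until a majority vote is reliable, and then apply an inexact accelerated method [22]. This takes $O\big(\epsilon^{-1/2}\log(1/(\epsilon\eta))\big)$ calls. It is the best bound we know of in the literature for our oracle, and it misses the deterministic rate even for constant $\eta$.

**Contributions.** We replace this product by a sum. Let $R=\|x_0-x^*\|$, let $\alpha_1$ be the initial step size, put $\bar\alpha=\min\{\alpha_1,1/L\}$, and let $r>0$ be a free parameter that scales the tolerances. Under Assumption 1 and the oracle condition in Assumption 2 below, Theorem 11 shows that
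$$
\frac{C_\theta}{(2p-1)^2}\left(\frac{R+r}{\sqrt{\bar\alpha\epsilon}}+\ln^{1/\theta}\frac3\eta+\Big\lceil\log_2\frac{\alpha_1}{\bar\alpha}\Big\rceil^{1/(1-\theta)}\right)\tag{1}
$$
calls suffice with probability $1-\eta$, for any $\theta\in[1/2,1)$. The order $\epsilon^{-1/2}$ is optimal even for exact gradients. Proposition 12 shows that a term of order $\ln(1/\eta)$ is necessary in general, and that our tolerances decay at the slowest possible rate up to logarithms. Additive costs of confidence are familiar from noisy binary search [7], whereas proximal confidence boosting [5] pays multiplicative logarithms.

The proof has two main steps. First, we turn votes into a nearly unbiased gradient estimate at constant amortized cost, using an adaptive radius to limit the effect of false votes. Second, we use the resulting method to propose long steps, each checked by one large vote, and we nest this construction to improve the tail.

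Several tools are borrowed:

- majority selection [15];
- randomized telescoping [19], used in optimization in [2] and with robust aggregation in [6];
- optimistic accelerated updates [10, 13];
- accumulative regularization [1, 12];
- the Monteiro–Svaiter test [14], with an adaptive proximal parameter as in [8] and a gradient-norm inner solver as in [11];
- the counting of iterations in [4].

## 2. Function oracles

We use one oracle and one procedure built from it. There is no zeroth-order oracle.

**(i) Stochastic first-order oracle.** On input $(x,\delta)$, with tolerance $\delta>0$, the oracle returns a vector $g\in\mathbb R^d$.

**Assumption 2** *There is a known $p\in(1/2,1]$ such that every call made satisfies*
$$\mathbb P\big(\|g-\nabla f(x)\|\le\delta\ \big|\ \text{all earlier answers and coin tosses}\big)\ge p .$$

The answers may be biased, dependent and without finite moments. Subject to Assumption 2, they may be chosen by an adversary who sees the whole past.

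**(ii) Votes.** Put $m=\lceil16/(2p-1)^2\rceil$ and $q=2^{-11}$. A *vote of level $j$ and accuracy $\delta$* at $x$ uses $jm$ answers to the query $(x,\delta/3)$. It returns the first answer that has more than half of the answers within distance $2\delta/3$. If there is none, it returns the first answer. The vote is *true* if its output is within $\delta$ of $\nabla f(x)$, and *false* otherwise.

**Lemma 1** *Given the history before its first call, a vote of level $j$ is false with probability at most $e^{-8j}\le q^j$. If sampling may be stopped early, the same bound holds for the event that the vote is completed and false.*

## 3. Algorithm Framework

Trial points come from an inner solver. We specify its properties here and construct it in Section 4.3. Solvers are applied with $h$ replaced by $h$ plus terms of the form $\frac\mu2\|\cdot-u\|^2$, so the proximal maps remain available.

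**Definition 2 (Solvers)** *A solver takes an input $(h,x_0,\tau,N,\delta)$ with $\tau,\delta>0$ and real $N\ge1$. On every sample path it makes at most $CmN$ calls, all with tolerance at least $\delta/(C\ln^C(N+2))$. The constant $C\ge1$ is independent of the input and of $f,d,p$.*

*An input is admissible if $F=f+h$ has a minimizer $x^*$ and $L\tau\le N^2$. Write $R=\|x_0-x^*\|$.*

*(a) A value solver with failure bound $\varphi$ returns a point $x$. On admissible inputs,*
$$\mathbb P\big(F(x)-F_*>t(R^2/\tau+\tau\delta^2)\big)\le\varphi(N,t)\quad\text{for all }t\ge1.$$

*(b) A residual solver of order $\nu\in[0,1)$ always returns a pair $(x,v)$ with $v\in\partial h(x)$. On admissible inputs, with probability at least $1-\exp(-8N^\nu)$,*
$$\|\nabla f(x)+v\|\le R/\tau+\delta.\tag{2}$$

---

**Algorithm 1** Accelerated Step Search with Verified Steps

1. **Initialization:** Take $x_0\in\mathbb R^d$, $\alpha_1>0$, $r>0$, an effort $N\ge1$, an exponent $\theta\in[1/2,1)$, and a residual solver of order $\nu=2-1/\theta$. Set $b=\lceil N^\theta\rceil$, $n=\lceil N^{1-\theta}\rceil$, $z_0=x_0$ and $A_0=0$.
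2. **For** $k=1,\dots,n$, perform steps 3–8.
3. Set $\lambda_k=\alpha_kb^2/3$ and let $a_k>0$ solve $a_k^2=\lambda_k(A_{k-1}+a_k)$. Set
$$y_k=\frac{A_{k-1}x_{k-1}+a_kz_{k-1}}{A_{k-1}+a_k},\qquad\delta_k=\frac r{7na_k}.$$
4. Obtain $(\tilde x_k,v_k)$ from the solver with input $\big(h+\frac1{2\lambda_k}\|\cdot-y_k\|^2,\ y_k,\ 3\lambda_k,\ b,\ \delta_k\big)$.
5. Let $g_k$ be a vote of level $b$ and accuracy $\delta_k$ at $\tilde x_k$.
6. Test whether $\lambda_k\|g_k+v_k\|\le\frac12\|\tilde x_k-y_k\|+3\lambda_k\delta_k$.
7. **If unsuccessful:** Set $(x_k,z_k,A_k)=(x_{k-1},z_{k-1},A_{k-1})$ and $\alpha_{k+1}=\alpha_k/2$.
8. **If successful:** Set $x_k=\tilde x_k$, $A_k=A_{k-1}+a_k$, $\alpha_{k+1}=\min\{2\alpha_k,\alpha_1\}$ and
$$z_k=z_{k-1}-a_k\big(g_k+v_k-(\tilde x_k-y_k)/\lambda_k\big).$$
9. **Return** $x_n$.

---

**Filtration.** Let $\mathcal F_{k-1}$ be generated by all answers and coin tosses before iteration $k$. Every coin is fair and independent of the past. Since Assumption 2 is conditional, each solver guarantee holds conditionally on the history at which the solver is called.

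**Accurate solutions and the time $T_\epsilon$.** A point $x$ is $\epsilon$-accurate if $F(x)-F_*\le\epsilon$. To avoid choosing $N$, the *doubling scheme* runs Algorithm 1 from $x_0$ with $N=1,2,4,\dots$ in turn. Consider the first run such that its output and all later outputs are $\epsilon$-accurate. Let $T_\epsilon$ be the total number of oracle calls up to the end of that run, with $T_\epsilon=\infty$ if there is no such run. Thus $T_\epsilon$ is at least the hitting time of the $\epsilon$-accurate points.

**Definition 3 (True iteration)** *Iteration $k$ is true if $\alpha_k>1/L$, or if the output of step 4 satisfies (2) for its subproblem. Otherwise it is false.*

The input in step 4 is admissible exactly when $\alpha_k\le1/L$. Therefore
$$\mathbb P(\text{iteration $k$ is false}\mid\mathcal F_{k-1})\le\exp(-8b^\nu).\tag{3}$$

## 4. Analysis

Assumptions 1 and 2 are in force in this section, and the proofs are in the appendices. Define
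$$\bar\alpha=\min\{\alpha_1,1/L\},\qquad i_0=\lceil\log_2(\alpha_1/\bar\alpha)\rceil,\qquad\hat\alpha=2^{-i_0}\alpha_1\in(\bar\alpha/2,\bar\alpha].$$

### 4.1. Bound on the Number of Large Successful Iterations

We begin with the property that keeps the step size from collapsing.

**Lemma 4** *If $\alpha_k\le1/L$, iteration $k$ is true and the vote $g_k$ is true, then iteration $k$ is successful.*

Let $N_{LS}$ be the number of successful iterations with $\alpha_k\ge\hat\alpha$. This number can be small only if a vote in step 5 is false or a constant fraction of the iterations are false. The choice of $b$ and $n$ balances these two risks.

**Theorem 5 (Number of large successful steps)** *Let $n\ge4i_0$. With probability at least $1-\exp(-N^\theta)$, the votes $g_1,\dots,g_n$ are all true and $N_{LS}\ge n/8$.*

### 4.2. Bound on the Optimality Gap

We measure progress by
$$\Psi_k=\big(2A_k(F(x_k)-F_*)+\|z_k-x^*\|^2\big)^{1/2},$$
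with the convention $0\cdot\infty=0$. Then $\Psi_0=R$, and unsuccessful iterations leave $\Psi_k$ unchanged. The next lemma places no condition on the answers received inside the solver.

**Lemma 6 (Bounds for a successful step)** *If iteration $k$ is successful and the vote $g_k$ is true, then $\Psi_k\le\Psi_{k-1}+r/n$.*

**Theorem 7 (One run)** *There is a constant $C$, depending only on the residual solver, such that Algorithm 1 always makes at most $CmN$ calls, all with tolerance at least $r/(C\alpha_1N^2\ln^C(N+2))$. If $n\ge4i_0$, then*
$$\mathbb P\left(F(x_n)-F_*>\frac{768(R+r)^2}{\bar\alpha N^2}\right)\le\exp(-N^\theta).$$

### 4.3. Construction of the Inner Solver

The first solver has the right cost but only a weak tail bound.

**Lemma 8** *There is a value solver with failure bound $\varphi(N,t)=1/t+e^{-N}$.*

A small optimality gap cannot be checked by one vote, so we convert it into a small residual.

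**Lemma 9** *From a value solver with failure bound $\varphi$, one can construct a solver that always returns $(x,v)$ with $v\in\partial h(x)$ and, on admissible inputs, violates (2) with probability at most*
$$e^{-16N}+\sum_{s=1}^S\varphi(N_s,t_s),\qquad S=\lceil\log_2(8N)\rceil,\quad N_s=\frac{2^{13+S}}{s^2},\quad t_s=2^{14}s^2.\tag{4}$$

These two lemmas give a residual solver of order $0$, which is enough for $\theta=1/2$. Algorithm 1 is then itself a value solver with a better tail, and Lemma 9 can be applied to it. Repeating the construction gives exponents close to $2/3$, $3/4$, and so on.

**Theorem 10** *A residual solver of order $\nu$ exists for every $\nu\in[0,1)$.*

### 4.4. Bound on the Hitting Time

Theorems 7 and 10 lead to our main result.

**Theorem 11** *Let Assumptions 1 and 2 hold. Fix $\theta\in[1/2,1)$ and use the solver of Theorem 10 in Algorithm 1. For $\epsilon>0$ put*
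$$N_*=1+\frac{28(R+r)}{\sqrt{\bar\alpha\epsilon}}+(4i_0)^{1/(1-\theta)}.$$
*There is a constant $C_\theta$, depending only on $\theta$, with the following properties.*

*(i) A run with effort $N\ge N_*$ makes at most $C_\theta N/(2p-1)^2$ calls on every sample path. Its output is $\epsilon$-accurate with probability at least $1-\exp(-N^\theta)$.*

*(ii) The doubling scheme, which uses none of $L,R,\epsilon$, satisfies*
$$\mathbb P\left(T_\epsilon>\frac{C_\theta N}{(2p-1)^2}\right)\le3\exp(-N^\theta)\quad\text{for all }N\ge N_*,\qquad\mathbb E[T_\epsilon]\le\frac{C_\theta N_*}{(2p-1)^2}.$$

*(iii) The $t$-th call of the doubling scheme has tolerance at least $r/\big(C_\theta\alpha_1t^2\ln^{C_\theta}(t+2)\big)$.*

Taking $N=N_*+\ln^{1/\theta}(3/\eta)$ in (ii) and enlarging the constant gives (1).

Part (iii) connects our assumption with the gradient error schedule in [23]. Suppose the $t$-th answer has conditional root mean square error at most $\sigma t^{-2-\beta/2}$. By Markov's inequality, its error is at most $2\sigma t^{-2-\beta/2}$ with probability at least $3/4$. This is within the requested tolerance for every $t$ once $r\ge C_{\theta,\beta}\,\alpha_1\sigma$, for a suitable constant $C_{\theta,\beta}$. Hence that schedule alone implies Assumption 2 with $p=3/4$. The relative accuracy condition and the conditions on function estimates in [23] are not needed.

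In high dimension, order $\sqrt{LR^2/\epsilon}$ calls are necessary even with exact gradients [15, 25]. The first term of (1) matches this for fixed $p$ and $\theta$ when $r=O(R)$ and $\alpha_1\ge1/L$. The next result concerns the confidence term and the tolerances.

**Proposition 12** *Let $0<\epsilon<LR^2/2$. Suppose an algorithm that accesses $f$ only through the oracle returns an $\epsilon$-accurate point with probability at least $1-\eta$ whenever Assumptions 1 and 2 hold and $\|x_0-x^*\|\le R$.*

*(i) If $p\le3/4$ and it always makes at most $T$ calls, then $T\ge\ln(1/(4\eta))/(2(2p-1)^2)$.*

*(ii) If $\eta<1/2$, it cannot keep all its tolerances at or above $2\epsilon/R$.*

So no exponent $\theta>1$ is possible, and an error of order $T^{-2}$ after $T$ calls requires tolerances of order $T^{-2}$.

**Remark 1 (Discussion and Future Work)** Theorem 11 concerns a new algorithm and makes no claim about the iteration in [23]. Our method needs a lower bound on $p$, and its constants are large and grow as $\theta\to1$. Its $\epsilon$-independent cost of finding the step size is a power of $\log(\alpha_1/\bar\alpha)$, where [23] has the first power. We do not know whether $\theta=1$ is attainable, or whether the factor $(2p-1)^{-2}$ must multiply $\epsilon^{-1/2}$.

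## Appendix A. Detailed Proofs for the Step Search

### A.1. Proof of Lemma 1

Call an answer accurate if it is within $\delta/3$ of $\nabla f(x)$. Suppose more than half of the answers are accurate. Then every accurate answer qualifies for selection. Any qualifying answer is within $2\delta/3$ of an accurate one, because two majorities intersect. So the vote is true.

The indicators of accuracy have conditional means at least $p$. By the Azuma–Hoeffding inequality, the probability that at most half of the $jm$ answers are accurate is at most $\exp(-jm(2p-1)^2/2)\le e^{-8j}$. If sampling stops early, apply the same bound after completing the sequence with exact answers. ∎

### A.2. Proof of Lemma 4: A true iteration with a small step is successful

Let $u^*$ minimize $F+\frac1{2\lambda_k}\|\cdot-y_k\|^2$. The vector $\omega=\nabla f(\tilde x_k)+v_k$ is a subgradient of this function at $\tilde x_k$. Strong convexity gives $\|\tilde x_k-u^*\|\le\lambda_k\|\omega\|$. By (2),
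$$\lambda_k\|\omega\|\le\tfrac13\|y_k-u^*\|+\lambda_k\delta_k\le\tfrac13\|\tilde x_k-y_k\|+\tfrac13\lambda_k\|\omega\|+\lambda_k\delta_k .$$
Thus $\lambda_k\|\omega\|\le\frac12\|\tilde x_k-y_k\|+\frac32\lambda_k\delta_k$. Since $\|g_k+v_k-\omega\|\le\delta_k$, the test is passed. ∎

### A.3. Proof of Theorem 5

By (3), successive conditioning, and a union bound over sets of $\lceil n/4\rceil$ iterations,
$$\mathbb P(\text{at least $n/4$ iterations are false})\le2^n\exp(-2nb^\nu)\le\exp(-1.3\,nb^\nu).$$
Here $nb^\nu\ge N^{1-\theta+\theta\nu}=N^\theta$. Since $n\le b$, the probability that some $g_k$ is false is at most $be^{-8b}\le\exp(-7N^\theta)$. As $N^\theta\ge1$ and $e^{-0.3}+e^{-6}<1$, these two probabilities sum to at most $\exp(-N^\theta)$.

Suppose neither event occurs. Besides the $N_{LS}$ large successful iterations, there are

- $n_1$ unsuccessful iterations with $\alpha_k>\hat\alpha$;
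- $n_2$ successful iterations with $\alpha_k<\hat\alpha$;
- $n_3$ unsuccessful iterations with $\alpha_k\le\hat\alpha$.

Lemma 4 gives $n_3<n/4$. Consider the integer $\log_2(\alpha_k/\hat\alpha)$. Its positive part starts at $i_0$ and falls by one on each iteration counted by $n_1$. It rises, by at most one, only on iterations counted by $N_{LS}$. Hence $n_1\le i_0+N_{LS}$.

Its negative part starts at zero and falls by one on each iteration counted by $n_2$. It rises, by one, only on iterations counted by $n_3$. Hence $n_2\le n_3$. Altogether,
$$n\le2N_{LS}+i_0+2n_3\le2N_{LS}+\tfrac34n .\qquad∎$$

### A.4. Proof of Lemma 6: Bounds for a successful step

Drop the index $k$ from $a,\lambda,\delta,y$. Put $\omega=\nabla f(x_k)+v_k$ and $s=\omega-(x_k-y)/\lambda$. Then $s\in\partial F(x_k)$ on every sample path. The subgradient inequalities at $x_{k-1}$ and $x^*$, with the definition of $y$, give
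$$A_k(F(x_k)-F_*)-A_{k-1}(F(x_{k-1})-F_*)\le A_k\langle s,x_k-y\rangle+a\langle s,z_{k-1}-x^*\rangle .$$
Let $\hat z=z_{k-1}-as$, and let $\hat\Psi$ be $\Psi_k$ with $\hat z$ in place of $z_k$. Expanding $\|\hat z-x^*\|^2$ and using $a^2=\lambda A_k$, we get
$$\hat\Psi^2-\Psi_{k-1}^2\le A_k\big(2\langle s,x_k-y\rangle+\lambda\|s\|^2\big)=\frac{A_k}\lambda\big(\lambda^2\|\omega\|^2-\|x_k-y\|^2\big).$$
The test was passed with a true vote, so $\lambda\|\omega\|\le\frac12\|x_k-y\|+4\lambda\delta$. The right side above is therefore at most $32A_k\lambda\delta^2=32a^2\delta^2$. Finally, $\|z_k-\hat z\|\le a\delta$, and so
$$\Psi_k\le\hat\Psi+a\delta\le\Psi_{k-1}+(\sqrt{32}+1)a\delta\le\Psi_{k-1}+r/n.\qquad∎$$

### A.5. Proof of Theorem 7

Write $A'=A_{k-1}+a_k$. From $a_k=\sqrt{\lambda_kA'}$ we obtain
$$\sqrt{A'}-\sqrt{A_{k-1}}=\frac{\sqrt{\lambda_kA'}}{\sqrt{A'}+\sqrt{A_{k-1}}}\in\Big[\tfrac12\sqrt{\lambda_k},\ \sqrt{\lambda_k}\Big].\tag{5}$$
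Since $\lambda_k\le\lambda_1$, it follows that $A'\le k^2\lambda_1$ and $a_k\le n\lambda_1$. Also $N\le nb\le4N$. Hence
$$\delta_k\ge\frac{3r}{7\alpha_1n^2b^2}\ge\frac r{38\alpha_1N^2}.$$
Each iteration makes $O(mb)$ calls. With Definition 2, this proves the claims on cost and tolerance.

On the event of Theorem 5, Lemma 6 gives $\Psi_n\le R+r$. On the same event, (5) gives
$$A_n\ge\frac{N_{LS}^2}4\cdot\frac{\hat\alpha b^2}3\ge\frac{\bar\alpha N^2}{1536}.$$
The result follows from $F(x_n)-F_*\le\Psi_n^2/(2A_n)$. ∎

## Appendix B. Detailed Proofs for the Inner Solver

The iterates and weights in this appendix are separate from those of Algorithm 1. We use three standard facts. Proximal maps are firmly nonexpansive. The map $x\mapsto x-\alpha\nabla f(x)$ is nonexpansive for $\alpha\le1/L$. Finally, by [16, Theorem 2.1.5],
$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2.\tag{6}$$

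### B.1. A nearly unbiased estimate

The procedure $\mathrm{Estimate}(x,c,\rho,\delta,K)$ takes a point $x$, a guess $c$ of its gradient, a radius $\rho>0$, an accuracy $\delta$, and $K=2^M$ with integer $M\ge0$. The current radius starts at $\rho$. At levels $j=1,2,\dots$ it does the following.

1. Obtain $m$ more answers at $x$. Let $V_j$ be the vote of accuracy $\delta$ formed from all $jm$ answers.
2. If $\|V_j-c\|$ exceeds the current radius, *reject* $V_j$ and double the radius.
3. Otherwise store $V_j$ as the next term of a list $Z_0,Z_1,\dots$. If this term is $Z_M$, stop. If not, toss a coin and stop on tails.

Let $Z_I$ be the last stored term and $B$ the number of rejections. The output is
$$G=2^IZ_I-\sum_{i<I}2^iZ_i,\qquad\rho^+=2^{B-4}\rho .$$
The procedure uses $B+I+1$ levels, each costing $m$ calls.

**Lemma 13** *Let $D=\|\nabla f(x)-c\|$ and $e=G-\nabla f(x)$. The procedure terminates almost surely. Conditionally on the history at its start, $\mathbb P(I\ge i)=2^{-i}$ for $0\le i\le M$, and*
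$$\max\big\{\mathbb E\|e\|^2,\ K\|\mathbb Ee\|^2\big\}\le12K\delta^2+20q(\rho^2+D^2),\tag{7}$$
$$\mathbb E(\rho^+)^2\le(\rho^2+D^2+\delta^2)/32.\tag{8}$$

**Proof** Let $E_j$ be the event that level $j$ is reached and $V_j$ is false. Lemma 1 gives $\mathbb P(E_j)\le q^j$, so almost surely only finitely many $E_j$ occur. A true vote can be rejected only while the radius is below $D+\delta$. Hence there are finitely many rejections. This proves termination and the formula for $\mathbb P(I\ge i)$. In particular,
$$\mathbb E4^I=\sum_{i<M}2^{i-1}+2^M\le\tfrac32K .$$

Put $H=\sum_j2^{j-1}\mathbf 1_{E_j}$. If $E_j$ is the last of these events to occur, then $H\le2^j$. Thus $\mathbb EH^2\le\sum_{j\ge1}(4q)^j\le5q$.

Write $g=\nabla f(x)$. If $Z_i$ is stored at level $j$, the radius at that moment is $2^{j-1-i}\rho$. Therefore
$$2^i\|Z_i-g\|\le2^i\delta+2^{j-1}(\rho+D)\mathbf 1_{E_j}.\tag{9}$$
The coefficients defining $G$ sum to one, so $\|e\|\le2^{I+1}\delta+H(\rho+D)$. Squaring and taking expectations proves the first bound in (7).

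For $i<M$, on the event $\{I\ge i\}$, the coefficient of $Z_i-g$ in $e$ is $2^i$ or $-2^i$. Its sign is decided by a fair coin tossed after $Z_i$ is fixed. These terms are integrable by (9), so they have mean zero. Only the term $i=M$ remains, and it is stored at a level $j>M$. By (9),
$$\|\mathbb Ee\|\le\delta+(\rho+D)\sum_{j>M}2^{j-1}q^j\le\delta+\frac{2q(\rho+D)}K .$$
This gives the second bound in (7).

If $B\ge1$, consider the last rejection, which occurs at a level $j\ge B$. If that vote is true, then $2^{B-1}\rho<D+\delta$. If it is false, then $2^B\le2H$. In all cases $2^B\rho\le\max\{\rho,\,2(D+\delta),\,2H\rho\}$. Hence
$$\mathbb E(2^B\rho)^2\le(1+20q)\rho^2+8D^2+8\delta^2 .$$
Dividing by $256$ proves (8). ∎

### B.2. Proof of Lemma 8

**The solver.** Let $K$ be the least power of two with $K\ge128N$. Put
$$\alpha=\frac{512\tau}{K^2}\le\tau,\qquad\delta'=\frac\delta{512},\qquad a_k=\alpha k,\qquad A_k=\frac{\alpha k(k+1)}2 .$$
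Let $G_0$ be a vote of level $K$ and accuracy $\delta'$ at $x_0$, and set $w_0=x_0$. For $k=1,\dots,K$ compute
$$
\begin{aligned}
z_k&=\operatorname{prox}_{a_kh}(w_{k-1}-a_kG_{k-1}),\\
x_k&=(A_{k-1}x_{k-1}+a_kz_k)/A_k,\\
(G_k,\rho_{k+1})&=\mathrm{Estimate}(x_k,G_{k-1},\rho_k,\delta',K),\\
w_k&=z_k-a_k(G_k-G_{k-1}).
\end{aligned}
$$
The first radius is $\rho_1=\delta+\|x_1-x_0\|/\alpha$. If the total number of levels used by Estimate is about to exceed $10K$, *interrupt* and return $x_1$. Otherwise return $x_K$.

This takes at most $11Km$ calls, all with tolerance $\delta/1536$, so it is a solver in the sense of Definition 2.

Now let the input be admissible. Then $\alpha L\le1/32$. Condition on the history through the vote $G_0$ and suppose that this vote is true. In particular, $x_1$ and $\rho_1$ are fixed. For the analysis, we continue an interrupted run to step $K$ with exact answers and fresh coins. Assumption 2 holds for this completed run, so Lemma 13 applies at every step. By induction, all its vectors and radii are square integrable.

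Define
$$Q=R^2+\tau^2\delta^2,\qquad e_k=G_k-\nabla f(x_k),\qquad\Delta_k=\nabla f(x_k)-\nabla f(x_{k-1}),$$
$$D_k=\|\nabla f(x_k)-G_{k-1}\|,\qquad u_k=\mathbb E[\rho_k^2+D_k^2],$$
$$U_l=\sum_{k=1}^la_k^2u_k,\qquad W_l=\sum_{k=2}^la_k^2\,\mathbb E\|\Delta_k\|^2 .$$
We will use that $K\delta'^2\sum_{k\le K}a_k^2\le(\alpha K^2\delta')^2\le Q$.

**Step 1: the radii.** Since $x^*=\operatorname{prox}_{\alpha h}(x^*-\alpha\nabla f(x^*))$, nonexpansiveness gives $\|x_1-x^*\|\le R+\alpha\delta'$. Hence $\alpha\rho_1\le2R+2\tau\delta$. Also $D_1\le L\|x_1-x_0\|+\delta'\le\rho_1$. It follows that $a_1^2u_1\le16Q$.

For $k\ge2$ we have $D_k^2\le2\|\Delta_k\|^2+2\|e_{k-1}\|^2$. By (7), (8) and $40q\le1/32$,
$$u_k\le\frac{u_{k-1}}{16}+2\,\mathbb E\|\Delta_k\|^2+25K\delta'^2 .$$
Multiply by $a_k^2$, use $a_k^2\le4a_{k-1}^2$, and sum. This gives $U_l\le41Q+U_l/4+2W_l$, so
$$U_l\le\tfrac83W_l+55Q\qquad(l\le K).\tag{10}$$

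**Step 2: the potential.** Let $\Phi_k=A_k(F(x_k)-F_*)+\frac12\|w_k-x^*\|^2$. The vector $v_k=(w_{k-1}-z_k)/a_k-G_{k-1}$ belongs to $\partial h(z_k)$, and $w_{k-1}-w_k=a_k(G_k+v_k)$.

Apply (6) to the pair $(x_{k-1},x_k)$. Use also the convexity of $f$ and $h$ and the identity $A_{k-1}(x_k-x_{k-1})=a_k(z_k-x_k)$. We obtain
$$A_k(F(x_k)-F_*)-A_{k-1}(F(x_{k-1})-F_*)\le a_k\langle\nabla f(x_k)+v_k,z_k-x^*\rangle-\frac{A_{k-1}}{2L}\|\Delta_k\|^2 .$$
Moreover,
$$2\langle w_{k-1}-w_k,z_k-x^*\rangle=\|w_{k-1}-x^*\|^2-\|w_k-x^*\|^2+\|w_k-z_k\|^2-\|w_{k-1}-z_k\|^2,$$
and $\frac12\|w_k-z_k\|^2\le a_k^2(D_k^2+\|e_k\|^2)$. Together these give
$$
\begin{aligned}
\Phi_k-\Phi_{k-1}\le{}&a_k^2(D_k^2+\|e_k\|^2)-\tfrac12\|w_{k-1}-z_k\|^2\\
&-a_k\langle e_k,z_k-x^*\rangle-\frac{A_{k-1}}{2L}\|\Delta_k\|^2 .
\end{aligned}
$$

Let $\bar e_k$ be the conditional mean of $e_k$ at the start of the $k$-th call to Estimate. At that time $z_k$ is already determined. Young's inequality gives
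$$a_k\|\bar e_k\|\,\|z_k-x^*\|\le\tfrac12\|z_k-w_{k-1}\|^2+\frac{\|w_{k-1}-x^*\|^2}{2K}+Ka_k^2\|\bar e_k\|^2 .$$
Taking expectations and applying (7), we find
$$\mathbb E\Phi_k\le\Big(1+\frac1K\Big)\mathbb E\Phi_{k-1}+a_k^2\big((1+40q)u_k+24K\delta'^2\big)-\frac{A_{k-1}}{2L}\mathbb E\|\Delta_k\|^2 .$$
For $k\ge2$ we have $A_{k-1}/(2L)\ge a_k^2/(8\alpha L)\ge4a_k^2$. By (10), $(1+40q)U_l+24Q\le3W_l+81Q$. Summing and using $\Phi_0=R^2/2$ yields
$$\mathbb E\Phi_l+W_l\le82Q+\frac1K\sum_{k=0}^{l-1}\mathbb E\Phi_k .$$
By induction, the left side is at most $82Q(1+1/K)^l\le240Q$ for $l\le K$. Since $A_K\ge256\tau$, we conclude that
$$\mathbb E[F(x_K)-F_*]\le Q/\tau,\qquad U_K\le695Q.\tag{11}$$

**Step 3: interruption is harmless or unlikely.** Suppose first that $\rho_1\le R/(4\tau)$. The subgradient $\nabla f(x_1)+v_1$ of $F$ at $x_1=z_1$ has norm at most $\|x_1-x_0\|/\alpha+D_1\le2\rho_1$. Therefore
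$$F(x_1)-F_*\le2\rho_1(R+\alpha\rho_1)\le R^2/\tau ,$$
and an interrupted run returns a point that meets the required bound.

Suppose next that $\rho_1>R/(4\tau)$. Since $\rho_1\ge\delta$, we have $Q\le17\tau^2\rho_1^2$. From (11) and $a_K=512\tau/K$ we get $u_K\le K^2\rho_1^2$. Then (8) gives $\mathbb E\rho_{K+1}^2\le K^2\rho_1^2$.

Let $B_k,I_k$ be the values of $B,I$ in the $k$-th call to Estimate. The radii telescope:
$$\rho_{K+1}=2^{\sum_kB_k-4K}\rho_1 .$$
By Markov's inequality, $\mathbb P(\sum_kB_k>5K)\le K^24^{-K}\le2^{-K}$. The conditional mean of each $(3/2)^{I_k}$ is at most $2$, so
$$\mathbb P\Big(\sum_kI_k>4K\Big)\le2^K(2/3)^{4K}\le2^{-K}.$$
Outside these two events, $\sum_k(B_k+I_k+1)\le10K$ and no interruption occurs.

In both cases an uninterrupted run returns $x_K$. By (11), the gap at $x_K$ exceeds $tQ/\tau$ with probability at most $1/t$. Finally, $G_0$ is false with probability at most $2^{-K}$. The total failure probability is at most $1/t+3\cdot2^{-K}\le1/t+e^{-N}$. ∎

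### B.3. Proof of Lemma 9

We adapt accumulative regularization [1, 12] to a randomized inexact subroutine.

**The solver.** With $S,N_s,t_s$ as in (4), set
$$\alpha=\frac\tau{N^2},\qquad\mu_s=\frac{4^{s-S}}\alpha\quad(0\le s\le S),\qquad\tau_s=\frac{128t_s}{\mu_s},\qquad\delta_s=\frac\delta{2^{10}t_sS}.$$
Let $u_0=x_0$ and $h_0=h$. For $s=1,\dots,S$, put $h_s=h_{s-1}+\frac{\mu_s}2\|\cdot-u_{s-1}\|^2$. Let $u_s$ be the output of the value solver on $(h_s,u_{s-1},\tau_s,N_s,\delta_s)$.

Take a vote $g$ of level $\lceil2N\rceil$ and accuracy $\delta/8$ at $u_S$, and return
$$x=\operatorname{prox}_{\alpha h}(u_S-\alpha g),\qquad v=(u_S-x)/\alpha-g\in\partial h(x).$$
We have $\sum_sN_s\le2^{18}N$ and $\delta_s\ge\delta/(2^{24}S^3)$. Hence the cost and tolerance requirements of Definition 2 hold.

**The stages.** Let the input be admissible, so that $\alpha L\le1$. Since $s^3\le2^{s+2}$ for all integers $s\ge1$,
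$$N_s\ge2^{11}s\,2^{S-s},\qquad L\tau_s\le2^{21}s^24^{S-s}\le N_s^2.\tag{12}$$
Every stage therefore has an admissible input. Except with the probability in (4), the final vote is true and each stage $s$ meets its value bound with $t=t_s$. We work on this event.

Let $u_s^*$ minimize $f+h_s$, with $u_0^*=x^*$, and put $d_s=\|u_s-u_s^*\|$. The proximal map of $(f+h_{s-1})/\mu_s$ sends $u_{s-1}$ to $u_s^*$ and fixes $u_{s-1}^*$. Firm nonexpansiveness gives
$$\|u_s^*-u_{s-1}\|\le d_{s-1},\qquad\|u_s^*-u_{s-1}^*\|\le d_{s-1}.\tag{13}$$
As $f+h_s$ is $\mu_s$-strongly convex,
$$d_s^2\le\frac{2t_s}{\mu_s\tau_s}\big(d_{s-1}^2+\tau_s^2\delta_s^2\big)=\frac{d_{s-1}^2+\tau_s^2\delta_s^2}{64}.$$
Thus $\mu_sd_s\le\frac12\mu_{s-1}d_{s-1}+\delta/(64S)$. Summing and using $\mu_0\le1/(64\tau)$, we obtain
$$\Gamma:=\sum_{s=0}^S\mu_sd_s\le2\mu_0R+\frac\delta{32}\le\frac{R/\tau+\delta}{32}.$$

**The residual.** The optimality of $u_S^*$ shows that $\zeta=\sum_{s=1}^S\mu_s(u_{s-1}-u_S^*)$ belongs to $\partial F(u_S^*)$. By (13), $\|u_{s-1}-u_S^*\|\le\sum_{i=s-1}^{S-1}d_i$. Hence
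$$\|\zeta\|\le\sum_{i=0}^{S-1}d_i\sum_{s=1}^{i+1}\mu_s\le\frac{16}3\sum_{i=0}^{S-1}\mu_id_i .$$
Now $u_S^*=\operatorname{prox}_{\alpha h}(u_S^*-\alpha\nabla f(u_S^*)+\alpha\zeta)$. Nonexpansiveness gives $\|x-u_S^*\|\le d_S+\alpha\|\zeta\|+\alpha\delta/8$. Since $\mu_S=1/\alpha$, it follows that $\|x-u_S\|/\alpha\le6\Gamma+\delta/8$. Finally,
$$\|\nabla f(x)+v\|\le\Big(\frac1\alpha+L\Big)\|x-u_S\|+\frac\delta8\le12\Gamma+\frac{3\delta}8\le\frac R\tau+\delta.\qquad∎$$

### B.4. Proof of Theorem 10

Let $\mathcal V\subseteq[0,1)$ be the set of orders for which a residual solver exists. Since $N\ge1$, a solver of some order is also a solver of every smaller order.

Apply Lemma 9 to the solver of Lemma 8. By (12), the bound (4) is at most
$$e^{-16}+\sum_{s\ge1}\big(2^{-14}s^{-2}+e^{-2048s}\big)\le e^{-8}.$$
Thus $0\in\mathcal V$.

Let $\nu\in\mathcal V$ and $\theta=1/(2-\nu)$. Given an input $(h,x_0,\tau,N,\delta)$, run Algorithm 1 with the solver of order $\nu$, effort $40N$, $\alpha_1=\tau/N^2$ and $r=\tau\delta$. By Theorem 7, this meets the cost and tolerance requirements of Definition 2.

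On admissible inputs we have $\bar\alpha=\alpha_1$ and $i_0=0$. So, except with probability at most $\exp(-N^\theta)$, the gap is at most
$$\frac{768(R+\tau\delta)^2}{1600\,\tau}\le\frac{R^2}\tau+\tau\delta^2 .$$
We have obtained a value solver with $\varphi(N,t)=\exp(-N^\theta)$. For it, (4) is at most
$$e^{-16N}+S\exp\big(-(N/S^2)^\theta\big),\qquad S\le\log_2(16N).$$
For any $\nu'\in[0,\theta)$, this is at most $\exp(-8N^{\nu'})$ once $N\ge N_0(\theta,\nu')$. When $N<N_0$, run the solver with $N_0$ in place of $N$. This preserves admissibility and the required probability bound, and it changes only the constant in Definition 2. Hence $[0,1/(2-\nu))\subseteq\mathcal V$.

It follows that $\nu_*=\sup\mathcal V$ satisfies $\nu_*\ge1/(2-\nu_*)$, which is equivalent to $(1-\nu_*)^2\le0$. Therefore $\mathcal V=[0,1)$. ∎

## Appendix C. Detailed Proofs for the Final Bounds

### C.1. Proof of Theorem 11

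If $N\ge N_*$, then $n\ge4i_0$ and $768(R+r)^2/(\bar\alpha N^2)\le\epsilon$. Also $m\le17/(2p-1)^2$. Part (i) follows from Theorems 7 and 10. Let $C$ be the constant in Theorem 7, which now depends only on $\theta$.

For (ii), fix $N\ge N_*$. The probability that some run with effort at least $N$ returns an inaccurate point is at most
$$\sum_{i\ge0}\exp\big(-2^{i/2}N^\theta\big)\le e^{-N^\theta}\sum_{i\ge0}e^{1-2^{i/2}}\le3e^{-N^\theta}.$$
The first of these runs has effort below $2N$, so it ends within $4CmN$ calls in total. Hence $\mathbb P(T_\epsilon>4CmN)\le3e^{-N^\theta}$. Integrating this tail gives
$$\mathbb E[T_\epsilon]\le4Cm\Big(N_*+3\int_0^\infty e^{-u^\theta}du\Big)\le4Cm(N_*+6)\le28\,CmN_* .$$

For (iii), suppose call $t$ belongs to the run with effort $N$. If $N\ge2$, the votes in step 5 of the preceding run used at least $mN/2\ge N$ calls. Thus $N\le t$, and this also holds for $N=1$. The tolerance bound in Theorem 7 completes the proof. ∎

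### C.2. Proof of Proposition 12

Take $d=1$, $h=0$ and $x_0=0$.

(i) Let $f_\pm(x)=\frac L2(x\mp R)^2$. Their sets of $\epsilon$-accurate points are disjoint. Independently at each call, let the oracle return the gradient of the true function with probability $p$, and the gradient of the other function otherwise.

The output is then a randomized function of $T$ independent bits, which are Bernoulli$(p)$ under $f_+$ and Bernoulli$(1-p)$ under $f_-$. Let $P_\pm$ be the two laws of these bits. By the Cauchy–Schwarz inequality,
$$2\eta\ge\sum_w\min\{P_+(w),P_-(w)\}\ge\frac12\Big(\sum_w\sqrt{P_+(w)P_-(w)}\Big)^2=\frac12\big(1-(2p-1)^2\big)^T.$$
Since $1-u\ge e^{-2u}$ for $0\le u\le1/4$, the claim follows.

(ii) Put $\delta=2\epsilon/R<LR$. Let $\psi(u)=Lu^2/2$ for $|u|\le\delta/L$, and $\psi(u)=\delta|u|-\delta^2/(2L)$ otherwise. The functions $f_\pm(x)=\psi(x\mp R)$ are convex and $L$-smooth, with $|f_\pm'|\le\delta$. Since $f_\pm(0)>\delta R/2=\epsilon$, their $\epsilon$-accurate points lie on opposite sides of zero.

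If every tolerance is at least $\delta$, the oracle may always answer $0$. The output then has the same law for both functions. It is therefore inaccurate with probability at least $1/2$ for one of them. ∎
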